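# Forgetful Paths in Multi-Sector Equilibrium: Arbitrary Wage Dynamics from Small Idiosyncratic Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nasini, Nessah and Wigniolle (2025) study firms that learn their returns to scale in a multi-sector equilibrium. Using an approximation meant for small shocks, they find that short memory outperforms long memory. We determine how small the shocks must be, in the many-sector limit of a family of their economies. In this family the true returns to scale are $\zeta$, firms start with correct beliefs, and the largest elasticity of labor demand, $k$, is large. Shocks have standard deviation $\sigma=e^{-sk}$, and the log productivity index has density proportional to $e^{-kI}$, subject to a range condition. We prove that under short memory the log wage follows an explicit one-dimensional map, with a one-step error $O(\log k/k)$ at every date. If $\sigma$ is exponentially smaller than $\zeta^k$, the wage stays near its full-information value. If it is exponentially larger, a suitable $I$ approximates any continuous law of motion on a fixed band of wages, which yields permanent cycles and chaos. Under long memory, the wage in the same economies converges to within $O(1/k)$ of its full-information value.

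## 1 Introduction

Two simplifications are common in models of learning by many agents. Small shocks are removed from the learning recursion, and independent shocks are expected to cancel in the aggregate (Lucas, 1977). Together they suggest that a large economy with small idiosyncratic shocks behaves like its noise-free version.

Nasini, Nessah and Wigniolle (2025), henceforth NNW, offer a setting in which this can be examined. Their firms hire labor according to an estimate of their returns to scale and revise it after observing output. A path-dependent (long-memory) firm uses all its observations. A path-independent (short-memory) firm keeps its last estimate and resets its prior variance. NNW analyze convergence after replacing the shocks in the input path by their means, an approximation they regard as accurate for sufficiently small shocks. They conclude that expected short-memory beliefs converge to the truth unless employment tends to one unit (their Proposition 12), and that short memory is the better rule.

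Two strands of research bear on this conclusion. The first concerns uninformative actions. Myopic learners can settle on wrong estimates (Lai and Robbins, 1982; Kaji, Kandori and Yamamoto, 2026). The closest single-agent model is that of Keskin and Zeevi (2018), in which a scalar estimate is attracted to an uninformative point. In adaptive control, weak excitation can also cause bursts of error (Anderson, 1985). Such bursts are the firm-level ingredient of our construction.

The second strand concerns aggregate fluctuations. Independent shocks survive aggregation under strong interactions (Jovanovic, 1987), fat-tailed firm sizes (Gabaix, 2011), asymmetric networks (Acemoglu et al., 2012) or nonconvex costs (Arata, 2015). Noise can create periodicity in mean-field diffusions (Scheutzow, 1985). Learning and adjustment can generate cycles or chaos when the deterministic steady state is unstable (Bullard, 1994; Brock and Hommes, 1997; Bonart et al., 2014). Boldrin and Montrucchio (1986) showed that any smooth map is the policy function of some growth model, and we borrow the form of their question.

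We keep the equations of NNW and restore the shocks. Without shocks, and with constant labor supply, the economies we study would remain at the full-information equilibrium forever. With shocks, we identify the aggregate law of motion and characterize the laws that can arise.

There are four findings, all for the limit of many sectors. The first three concern the high-elasticity family of Assumptions 1 and 2.

1. The short-memory wage follows an explicit map, which can be read off the productivity density (Proposition 2).
2. The noise-free description of the wage is valid when $\sigma$ is exponentially below $\zeta^k$, and this threshold is sharp in the exponent. Exponentially above it, every continuous law of motion on a band of wages can be approximated (Corollary 1 and Proposition 3).
3. Long memory removes these fluctuations (Proposition 1), so the ranking of the two rules can be reversed.
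4. With identical sectors and a low learning gain, the short-memory wage cannot converge to any level at which an interior belief leads to unit employment, unless labor per sector equals one (Proposition 4). This needs no high elasticity and covers the parameter values in NNW's figures of learning paths.

Sections 2 and 3 present the model and its equilibrium, and Section 4 defines the family of economies. Sections 5 and 6 treat the two rules, and Section 7 explains the mechanism. Section 8 turns to identical sectors, and Section 9 concludes. The proofs are in Appendix A.

## 2 The model

We use the model of NNW with parameters $\zeta$, $\sigma$ and $\tau$ common to all $n$ sectors.

**The consumer.** Period utility is $c_0+\sum_i c_i^\alpha/\alpha$, with $0<\alpha<1$. Good $i$ therefore sells at the price $c_i^{\alpha-1}$.

**The producers.** Sector $i$ produces $\eta_i(t)\,l_i(t)^\zeta$ from labor $l_i(t)$. Here $\log\eta_i(t)=m_i+\sigma\xi_i(t)$, and the $\xi_i(t)$ are independent standard Gaussians. The firm knows $m_i$ and $\sigma$, but not $\zeta$. Its *type* is the productivity index
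$$q_i=\log\big(\zeta\,\mathbb E[\eta_i(t)^\alpha]\big).$$
Any type can be obtained by choosing $m_i$.

**Market clearing.** Output is consumed in the period in which it is produced. The labor available to the $n$ sectors is $nd_t$, and $\omega$ denotes the log wage.

**Decision-estimation dynamics.** A firm with estimate $\theta\ge0$ acts on the projection $\hat\theta$ of $\theta$ onto $[\underline\zeta,\overline\zeta]$, where $0<\underline\zeta<\zeta<\overline\zeta<1$. It then observes log output, subtracts the known $m_i$, and computes a maximum a-posteriori estimate. Its prior is a zero-truncated Gaussian with scale $\tau$.

## 3 The equilibrium

By Proposition 1 of NNW, log employment is
$$z(q,\theta,\omega)=\frac{\log(\hat\theta/u)}{1-\alpha\hat\theta},\qquad u=\zeta e^{\omega-q}.\tag{1}$$
A firm with $\hat\theta=u$ hires one unit of labor, and its output then carries no information about $\zeta$. Two wage elasticities matter:
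$$\kappa=\frac1{1-\alpha\zeta},\qquad k=\frac1{1-\alpha\overline\zeta}.$$
The first is that of a firm with the correct belief. The second is that of the most optimistic firm.

The equilibrium log wage $\omega_t^n$ solves
$$\frac1n\sum_{i=1}^n e^{z(q_i,\theta_i(t),\omega_t^n)}=d_t.\tag{2}$$
Since $\partial z/\partial\omega\le-1$, the solution exists and is unique.

## 4 The learning paths

Drop the sector index, let $z_t$ be log employment at date $t$, and put $h_t=\tau z_t/\sigma$. The path-dependent and path-independent rules (NNW, Propositions 2 and 9) are
$$\theta_{t+1}=\Big(\zeta+\frac{\theta_1-\zeta+\tau\sum_{j\le t}h_j\xi_j}{1+\sum_{j\le t}h_j^2}\Big)^+,\tag{PD}$$
$$\theta_{t+1}=\Big(\zeta+\frac{\theta_t-\zeta+\tau h_t\xi_t}{1+h_t^2}\Big)^+.\tag{PI}$$

Types are drawn once from a compactly supported law, independently of one another and of the shocks. All firms share the initial belief $\theta_1$. The *large economy* is obtained by replacing (2) with
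$$\mathbb E\,e^{z(q,\theta_t,\omega_t)}=d_t.\tag{3}$$
Its wage path $(\omega_t)$ is deterministic, but every firm still receives its own shocks. Probabilities can be read as fractions of firms.

**Lemma 1.** *Under either rule, $\omega_t^n\to\omega_t$ almost surely as $n\to\infty$, for every $t$. Each $\omega_t$ is continuous in $d_1$.*

All subsequent results concern the large economy. Lemma 1 transfers the wage bounds to sufficiently large finite economies over any fixed horizon.

Fix $\zeta$, $\underline\zeta$, $\tau>0$, $s>0$, numbers $a<0<W<b$, and a Lipschitz function $I$ on $[a,b]$ with $\min I=0$. We call these the *fixed data*. We let $\alpha$ and $\overline\zeta$ approach one, so that $k$ grows. Define
$$r=\log(1/\zeta),\qquad g(\omega)=\omega+r-s-I(\omega).$$

**Assumption 1.** The shocks have standard deviation $\sigma=e^{-sk}$. Types have a density $\rho$ proportional to $e^{-kI}$ on $[a,b]$. All firms start from $\theta_1=\zeta$. Labor supply is $d_t=d:=\mathbb E e^{\kappa q}$ for $t\ge2$, and $d_1=de^{-\kappa\omega_1}$ for some $\omega_1\in[0,\min\{s,W\}]$.

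The choice of $d$ sets the full-information log wage to zero. The role of $d_1$ is only to select the initial wage $\omega_1$, and labor supply is constant when $\omega_1=0$.

**Assumption 2.** (i) $W-a<r$ and $\underline\zeta<\zeta e^{-b}$. (ii) $g<W$ on $[0,W]$.

For large $k$, part (i) places $u$ strictly between the belief bounds, for every type and every log wage in $[0,W]$. Part (ii) keeps the wage from leaving this range upward.

## 5 Path-dependent (non-Markovian) learning

Long memory provides the benchmark.

**Proposition 1 (Convergence of the wage, path-dependent).** *Under Assumption 1 and rule (PD), $\omega_t$ converges as $t\to\infty$. For large $k$ its limit satisfies $|\omega_\infty|\le C/k$, where $C$ depends only on the fixed data.*

This holds for every $s$ and every $I$. Some firms may fail to learn, but they are few and each ends up hiring one unit.

## 6 Path-independent (Markovian) learning

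Our main result is the law of motion of the wage under short memory. Let
$$f(\omega)=\max\{\,0,\ \omega-s,\ \omega+r-s-I(\omega)\,\}.\tag{4}$$
Call a firm *mistaken* at date $t$ if $|\theta_t-\zeta|>1/k$.

**Proposition 2 (Wage dynamics, path-independent).** *Under Assumptions 1 and 2 and rule (PI), there are $C$ and $k_0$, depending only on the fixed data, such that for $k\ge k_0$*
$$\sup_{t\ge1}|\omega_{t+1}-f(\omega_t)|\le C\,\frac{\log k}{k}.\tag{5}$$
*At every date $t\ge2$, the fraction of mistaken firms is at most $k^C\sigma$. Up to errors of at most $C/k$, these firms employ the fraction $1-e^{-\kappa\omega_t}$ of the labor supply $d$, and the wage bill is the fraction $\zeta e^{\kappa\omega_t}$ of the sectors' revenue.*

The prior scale $\tau$ does not enter $f$. Note also that beliefs are nearly correct for all but an exponentially small fraction of firms, whatever the wage does.

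### 6.1 Limit properties under path-independent learning

The behavior of (4) changes at $s=r$, that is, at $\sigma=\zeta^k$.

**Corollary 1 (Below the threshold).** *In the setting of Proposition 2, let $s>r$. For large $k$, $|\omega_t|\le C\log k/k$ from a date that does not depend on $k$. If $\omega_1=0$, the bound holds at all dates.*

In general, the model restricts only the speed at which the wage can move.

**Corollary 2 (Attainable laws of motion).** *Let $0<W<r$ and $\underline\zeta<\zeta e^{-W}$. A Lipschitz map $F:[0,W]\to[0,W)$ is the restriction of $f$, for some $(a,b,I)$ satisfying Assumption 2, if and only if*
$$\omega-s\le F(\omega)\le(\omega+r-s)^+\qquad\text{for all }\omega\in[0,W].$$

When $s<r$, these inequalities impose nothing on a sufficiently narrow band.

**Proposition 3 (Arbitrary wage paths above the threshold).** *Fix $\zeta\in(0,1)$, $\tau>0$, $0<s<r$, $0<W\le\min\{s,r-s\}$, $0<\underline\zeta<\zeta e^{-W}$ and $\epsilon>0$. In each case below, there is a choice of $(a,b,I)$ satisfying Assumption 2 for which the conclusion holds under Assumption 1 and rule (PI), for all large $k$.*

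1. *Given a continuous $F:[0,W]\to[0,W]$: for every $\omega_1\in[0,W]$, the log wage stays in $[0,W]$ and $|\omega_{t+1}-F(\omega_t)|\le\epsilon$ for all $t$.*
2. *Given a periodic sequence $(\bar\omega_t)$ in $[0,W]$: with constant labor supply, $|\omega_t-\bar\omega_t|\le\epsilon$ for all $t\ge2$.*
3. *With a single choice of $(a,b,I)$ and $k$: for every sequence $(\bar\omega_t)$ in $[0,W]$, some first-period labor supply $d_1$ gives $|\omega_t-\bar\omega_t|\le\epsilon$ for all $t$.*

The band does not shrink as $k\to\infty$, although the shocks vanish exponentially. Part 2 therefore shows that Corollary 1 fails for every $s<r$. Part 3 is a strong form of chaos: one economy tracks every wage path in the band.

**Example 1.** Take $\zeta=1/2$, $\underline\zeta=0.1$ and $s=W=\frac12\log2$, so that $\sigma=2^{-k/2}$. Any wage cycle between one and $\sqrt2$ times the full-information wage can be approximated forever. At the top of this band, as $k\to\infty$, a vanishing fraction of firms employs half of the labor, and the labor share approaches one instead of one half.

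**Example 2.** Let $1<\chi<4$ and $W\le r/2$, and let Assumption 2(i) hold. Set
$$I(q)=\frac{\chi}{W}\Big(q-\frac{W(\chi-1)}{2\chi}\Big)^2,\qquad s=r-\frac{W(\chi-1)^2}{4\chi}.$$
Productivity is then truncated log-normal. Since $s\ge W$, substitution in (4) gives $f(\omega)=\chi\omega(1-\omega/W)$ on $[0,W]$. This is the logistic map.

## 7 The endogenous feedback behind the wage map

This section gives the intuition for (4). The proofs do not rely on it.

At date $t$, firms whose type is within about $\sigma$ of $\omega_t$ hire almost exactly one unit. Their mass is about $\sigma e^{-kI(\omega_t)}$. Their observation is about as imprecise as their reset prior, so their estimates move by an amount of order one. A long-memory firm would be protected by the precision it had accumulated.

A fixed fraction of these firms reach the upper belief bound. At the next date each of them demands about $e^{k(\omega_t+r-\omega_{t+1})}$ units of labor, so together they demand about $e^{k(g(\omega_t)-\omega_{t+1})}$. The market can clear only if $\omega_{t+1}$ is at least approximately $g(\omega_t)$. As in Miller (1977), the optimists set the price.

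Their large hiring then reveals the truth to them. Meanwhile the new wage has brought a different group of firms to unit employment. In this way the current wage selects a point of the productivity density, and the height of the density there determines the next wage.

The term $\omega-s$ comes from the fraction, of order $\sigma$, of misled firms that land on unit employment again. The term $0$ comes from the firms with correct beliefs.

## 8 Extension to identical sectors with low gain

The preceding results need a large elasticity and a large ratio $\tau^2/\sigma$. When this ratio is small, the noise-free description can fail for a different reason, at any elasticity. We now drop Assumptions 1 and 2.

**Proposition 4 (Non-convergence with identical sectors).** *Consider the large economy under (PI), with a single type $q$, any initial belief, and constant labor supply $d\ne1$. Let $u\in(\underline\zeta,\overline\zeta)$ satisfy*
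$$\tau^2/\sigma\le0.8\,u(1-\alpha u).\tag{6}$$
*Then $\omega_t$ does not converge to $q+\log(u/\zeta)$.*

The full-information wage corresponds to $u^*=\zeta d^{-(1-\alpha\zeta)}$. NNW plot learning paths for one sector, with $\alpha=\zeta=1/2$, $\sigma=0.1$ and $\tau\le0.1$. For these values, (6) holds for every $u\in[0.14,1)$.

For instance, take $d=2$ and $[\underline\zeta,\overline\zeta]=[0.1,0.9]$, so that $u^*\approx0.30$. Without shocks, every firm hires two units and learns geometrically fast. With shocks, the wage of the large economy converges neither to its full-information value nor to any nearby value.

The reason is the attraction to an uninformative point identified by Keskin and Zeevi (2018). If the wage settled, firms would accumulate at unit employment, and the labor market could not clear.

## 9 Conclusions

In the family of Section 4, the noise-free description of the short-memory wage has a sharp exponential threshold at $\sigma=\zeta^k$. Above it, shocks can be tiny and nearly all beliefs nearly correct while the wage follows any prescribed continuous law on a fixed band. The long-memory wage converges to approximately the right level on both sides of the threshold. Hence no theorem asserting that short memory is superior for small shocks can hold uniformly over the model's parameters and the number of sectors.

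The arbitrary dynamics require $\alpha\overline\zeta$ close to one, and the number of sectors tends to infinity before time does. We do not describe the long run of an economy with a fixed number of sectors. We also leave open whether the wage in Proposition 4 fluctuates forever or converges to a level outside the excluded range.

## References

Acemoglu, D., Carvalho, V., Ozdaglar, A. and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. *Econometrica* 80.

Anderson, B. D. O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21.

Arata, Y. (2015). Endogenous business cycles caused by nonconvex costs and interactions. RIETI Discussion Paper 15-E-085.

Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40.

Bonart, J., Bouchaud, J.-P., Landier, A. and Thesmar, D. (2014). Instabilities in large economies: aggregate volatility without idiosyncratic shocks. arXiv:1406.5022.

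Brock, W. and Hommes, C. (1997). A rational route to randomness. *Econometrica* 65.

Bullard, J. (1994). Learning equilibria. *Journal of Economic Theory* 64.

Gabaix, X. (2011). The granular origins of aggregate fluctuations. *Econometrica* 79.

Jennrich, R. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40.

Jovanovic, B. (1987). Micro shocks and aggregate risk. *Quarterly Journal of Economics* 102.

Kaji, T., Kandori, M. and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.

Keskin, N. B. and Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research* 66.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Li, T.-Y. and Yorke, J. (1975). Period three implies chaos. *American Mathematical Monthly* 82.

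Lucas, R. (1977). Understanding business cycles. *Carnegie-Rochester Conference Series on Public Policy* 5.

Miller, E. (1977). Risk, uncertainty, and divergence of opinion. *Journal of Finance* 32.

Nasini, S., Nessah, R. and Wigniolle, B. (2025). Learning paths to multi-sector equilibrium: belief dynamics under uncertain returns to scale. arXiv:2512.07013.

Scheutzow, M. (1985). Noise can create periodic behavior and stabilize nonlinear diffusions. *Stochastic Processes and their Applications* 20.

## Appendix A: Mathematical proofs

In the proofs of Propositions 1 and 2, $k$ is large. The positive constants $c$ and $C$ may change from line to line. They depend only on the fixed data, and never on $t$, $q$ or $\omega_1$. We write $\mathbb P_q$ and $\mathbb E_q$ for conditioning on the type. Integrals in $q$ run over $[a,b]$ unless stated otherwise.

Since $I$ is Lipschitz with minimum zero, $c/k\le\int e^{-kI}dq\le C$. Hence
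$$ce^{-kI}\le\rho\le Cke^{-kI}.\tag{7}$$
Also $1\le\kappa\le1/(1-\zeta)$ and $c\le d_t\le C$.

### Lemma 1

*Proof.* Under either rule, $\theta_t$ is a continuous function of the type, the firm's past shocks and past wages. For an arbitrary vector of $t$ log wages, let $L_t$ be expected labor demand at date $t$, and let $L_t^n$ be its average over the $n$ firms.

Individual demand is continuous in the wage vector and uniformly bounded on compact sets of wage vectors. Thus $L_t$ is continuous. For such integrands, sample means of i.i.d. data converge almost surely and locally uniformly to the expectation (Jennrich, 1969, Theorem 2). Since $\partial z/\partial\omega\le-1$,
$$|\omega_t^n-\omega_t|\le\big|\log L_t^n(\omega_1^n,\dots,\omega_{t-1}^n,\omega_t)-\log d_t\big|.$$
The right side tends to zero by induction on $t$. The same argument with $L_t$ in place of $L_t^n$ gives continuity in $d_1$. ∎

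### Proposition 1

*Proof.* In (1), $z$ has the sign of $q-\omega+\log(\hat\theta/\zeta)$ and at least its modulus. So (3) implies $|\omega_t|\le C$.

Let $M_t=\sum_{j\le t}h_j\xi_j$, a square-integrable martingale with bracket $V_t=\sum_{j\le t}h_j^2$. Almost surely on $\{V_\infty<\infty\}$, $M_t$ converges and $z_t\to0$. Almost surely on $\{V_\infty=\infty\}$, $M_t/V_t\to0$ and so $\theta_t\to\zeta$. In both cases $\theta_t$ has a limit $\theta_\infty$.

By dominated convergence the aggregate demand curves converge pointwise. The limit curve is strictly decreasing, so $\omega_t\to\omega_\infty$, where $\mathbb E e^{z(q,\theta_\infty,\omega_\infty)}=d$. Each firm's limiting employment is either $1$ or $e^{\kappa(q-\omega_\infty)}$, and hence at most $C$.

The processes $\exp(\pm M_t/k-V_t/(2k^2))$ are positive martingales with mean one. By the maximal inequality, with probability at least $1-2e^{-k}$,
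$$|M_t|\le k^2+V_t/(2k)\quad\text{for all }t.$$
Moreover $h_1=\tau\kappa(q-\omega_1)/\sigma$. So $V_t\ge\tau^2k^4$ unless $|q-\omega_1|\le k^2\sigma$, which has probability at most $Ck^3\sigma$ by (7).

Therefore $|\theta_\infty-\zeta|\le C/k$ outside an event of probability $O(1/k)$. Market clearing gives $d=de^{-\kappa\omega_\infty}+O(1/k)$, and the claim follows. ∎

### Proposition 2

The proof is an induction on $t$. We bound the demand of mistaken firms from above and below, for an arbitrary history of wages near $[0,W]$, and then clear the market.

By Assumption 2 we can fix $\delta>0$ such that, with $\Omega=[-\delta,W+\delta]$:

- $[-2\delta,W+2\delta]\subset[a,b]$, and $g\le W$ on $\Omega$;
- $\underline\zeta+\delta\le\zeta e^{\omega-q}\le1-2\delta$ for all $\omega\in\Omega$ and $q\in[a,b]$.

Note that $\overline\zeta\ge1-1/k\ge1-\delta$. **In Lemmas 2–4 we assume $\omega_1,\dots,\omega_t\in\Omega$.** Their conclusions then also hold at earlier dates.

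For $j\le t$, put
$$u_j=\zeta e^{\omega_j-q},\qquad y_j=\theta_j-u_j,\qquad D_j=u_j-\zeta.$$
The function $q\mapsto D_j$ vanishes at $\omega_j$, and its derivative lies in $[-1,-\delta]$. Since $|z_j|\ge|\hat\theta_j-u_j|$, equation (1) gives
$$\tau\min\{|y_j|,\delta\}\le\sigma|h_j|\le Ck,\qquad\text{and}\qquad \sigma|h_j|\le C|y_j|\ \text{ if }|y_j|\le\delta.\tag{8}$$
Given the type and the shocks before date $j$, $\theta_{j+1}$ is the positive part of a Gaussian with mean $\zeta+\mu_j$ and standard deviation $v_j$, where
$$\mu_j=\frac{\theta_j-\zeta}{1+h_j^2},\qquad v_j=\frac{\tau|h_j|}{1+h_j^2},\qquad\frac{|\mu_j|}{v_j}=\frac{|\theta_j-\zeta|}{\tau|h_j|}.\tag{9}$$

At date $j$ we call a firm *exposed* if $|y_j|\le k^2\sigma$, *outlying* if $\theta_j>k$, and *informed* otherwise. Finally, define
$$R(q)=e^{k(q+r)}\rho(q),\qquad H_t=\max_{0\le j<t}\{g(\omega_{t-j})-js\}.$$
The function $\log R$ is $Ck$-Lipschitz, and (7) gives
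$$ce^{kg}\le\sigma R\le Cke^{kg}.\tag{10}$$

**Lemma 2.** *For every $q$, $\mathbb P_q(\theta_t>k)\le e^{-ck^2}$. A firm that is not exposed at $t$ has*
$$c\sigma/k\le v_t\le\sigma/\min\{|y_t|,\delta\}\le k^{-2}.$$
*If the firm is informed at $t$, then $|\mu_t|\le v_t$, and it is mistaken at $t+1$ with conditional probability at most $e^{-ck^2}$. In that case the conditional density of $\theta_{t+1}$ at a point $\zeta+x>0$ is at most*
$$\varphi(x):=\frac{Ck}{\sigma+|x|}\,e^{-k^4x^2/8}.$$

*Proof.* If $\theta_j\le1$, then $\zeta+\mu_j\le1$. If $\theta_j>1$, then $|h_j|\ge1$ by (8). Since $v_j\le\tau/2$, in both cases
$$\theta_{j+1}\le1+\theta_j/2+\tau|\xi_j|/2.$$
Hence $\theta_t\le2+\tau T$, where $T=\sum_{i=1}^{t-1}2^{-i}|\xi_{t-i}|$. Jensen's inequality gives $\mathbb Ee^{T^2/4}\le\sqrt2$, which proves the first claim.

A firm that is not exposed has $|h_t|\ge\tau k^2$, so $\tau/(2|h_t|)\le v_t\le\tau/|h_t|$. The bounds on $v_t$ follow from (8).

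If the firm is informed, (9) gives $|\mu_t|/v_t\le1/(\tau^2k)\le1$. A mistake then requires $|\xi_t|\ge k-1$. Since $(x-\mu_t)^2\ge x^2/2-\mu_t^2$, the density is at most
$$Cv_t^{-1}e^{-x^2/(4v_t^2)}\le C\min\{v_t^{-1},|x|^{-1}\}\,e^{-x^2/(8v_t^2)}\le\varphi(x).\qquad∎$$

The next lemma shows that firms do not accumulate at unit employment.

**Lemma 3.** *There is a constant $A\ge1$ such that:*

*(a) $\int\mathbb P_q(\text{exposed at }t)\,dq\le k^A\sigma$, and $\int\mathbb P_q(\text{exposed at }t)\,R(q)\,dq\le k^Ae^{kH_t}$;*

*(b) $\int\mathbb P_q(|y_t|\le\epsilon\sigma)\,dq\le k^A\sigma\sqrt\epsilon$ for $0<\epsilon\le1$;*

*(c) $\int\mathbb P_q(|y_t|\le\lambda)\,dq\le k^A\lambda$ for $\sigma\le\lambda\le1/k$.*

*Proof.* Let $G$ be either $1$ or $R$. For $|y|\le1/k$ we have $G(q)\le CG(\omega_j)e^{Ck|D_j+y|}$. The substitution $x=D_j+y$ gives
$$\int\varphi(D_j+y)\,G(q)\,dq\le CkG(\omega_j)\int_{\mathbb R}\frac{e^{-x^2}}{\sigma+|x|}\,dx\le Ck^2G(\omega_j).\tag{11}$$

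Put $\beta=1-1/k$ and define
$$\psi(y)=|y/\sigma|^{-\beta}\,\mathbf 1\{|y|\le k^2\sigma\},\qquad\Phi_j=\int\mathbb E_q[\psi(y_j)]\,G(q)\,dq,$$
with $\psi(0)=\infty$. Then $\int_{\mathbb R}\psi\le Ck\sigma$. Since $y_1=-D_1$, we have $\Phi_1\le Ck\sigma G(\omega_1)$.

For $j<t$, we split $\Phi_{j+1}$ according to the firm's state at date $j$. The atom at $\theta_{j+1}=0$ contributes nothing, because $|y_{j+1}|\ge\delta$ there.

- *Informed firms* contribute at most $Ck^3\sigma G(\omega_{j+1})$, by Lemma 2 and (11).
- *Outlying firms* have $v_j\ge c\sigma/k$, so the conditional mean of $\psi(y_{j+1})$ is at most $Ck^2$. They contribute at most $Ck^2e^{-ck^2}\sup G\le\sigma G(\omega_{j+1})$.
- *Exposed firms* have $v_j\ge c|y_j|/(k^4\sigma)$, by (8) and (9). A Gaussian $Y$ with standard deviation $v$ has density at most $1/(2v)$, so $\mathbb E|Y|^{-\beta}\le v^{-1}\int_0^vy^{-\beta}dy=kv^{-\beta}$. As $\sigma^\beta=e^s\sigma$, the conditional mean of $\psi(y_{j+1})$ is at most $k(\sigma/v_j)^\beta\le Ck^5\sigma\,\psi(y_j)$.

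Thus $\Phi_{j+1}\le k^6\sigma\,(\Phi_j+G(\omega_{j+1}))$, and
$$\Phi_t\le\sum_{j=0}^{t-1}(k^6\sigma)^{j+1}G(\omega_{t-j}).$$
Choose an integer $J$, independent of $k$, with $\sup G/\inf G\le\sigma^{-J/2}$. Since $k^6\sigma\le\sqrt\sigma$, the terms with $j>J$ sum to at most the term with $j=0$. Therefore
$$\Phi_t\le k^C\sigma\max_{0\le j<t}\sigma^jG(\omega_{t-j}).$$

Part (a) follows from (10) and the bound $\psi\ge k^{-2}$ for exposed firms. Part (b) follows because $\psi(y)\ge\epsilon^{-1/2}$ when $|y|\le\epsilon\sigma$.

Part (c) is immediate for $t=1$. For $t\ge2$, split by the state at $t-1$. Informed firms contribute at most $Ck^2\lambda$ by (11), exposed firms at most $k^C\sigma$ by (a), and outlying firms at most $Ce^{-ck^2}$. ∎

The matching lower bound must hold however close successive wages are to one another.

**Lemma 4.** $\displaystyle\int\mathbb P_q(\theta_{t+1}\ge1)\,R(q)\,dq\ge k^{-C}e^{kH_t}.$

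*Proof.* Let $S_j$ be the event $\{\sigma\le y_j\le2\sigma\}$. We first prove
$$\int_{|q-\omega_t|\le1/k}\mathbb P_q(S_t)\,dq\ge k^{-C}\sigma.\tag{12}$$
For $t=1$ this follows from $y_1=-D_1$. Let $t\ge2$, and put $\Delta=|\omega_t-\omega_{t-1}|$ and $B=A+4$. For an interval $Q$ of types, let $\mathbb P_Q$ be the average of $\mathbb P_q$ over $q$ uniform on $Q$.

*Case 1: $\Delta\ge k^{-B}$.* Let $Q=\{q:\sigma\le-D_t\le2\sigma\}$. This interval has length at least $c\sigma$ and lies within $C\sigma$ of $\omega_t$. On it, $|D_{t-1}|\ge ck^{-B}$. We claim that
$$\mathbb P_Q(|y_{t-1}|\ge k^{-C})\ge c.\tag{13}$$
For $t=2$ this is clear, since $y_1=-D_1$.

For $t\ge3$, apply Lemma 3(b) with $\epsilon=k^{-2A-2}$, together with Lemma 2. With $\mathbb P_Q$-probability at least $1/2$, we have $|y_{t-2}|>\epsilon\sigma$ and $\theta_{t-2}\le k$. Then (8) and (9) give $|\mu_{t-2}|\le k^Cv_{t-2}$. Combining this with the lower bound on $|D_{t-1}|$ yields
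$$|\mu_{t-2}-D_{t-1}|+v_{t-2}\ge k^{-C}.$$
Before truncation at zero, $y_{t-1}$ is Gaussian with mean $\mu_{t-2}-D_{t-1}$ and standard deviation $v_{t-2}$. Its modulus exceeds the left side with probability at least $\mathbb P(\xi>1)$. If truncation occurs, then $|y_{t-1}|\ge\delta$. This proves (13).

Discard the outlying firms from the event in (13), at a cost of $e^{-ck^2}$. The remaining firms are informed at $t-1$, with $|\mu_{t-1}|\le v_{t-1}\le k^C\sigma$. For $q\in Q$, the event $S_t$ says that $\theta_t$ falls in an interval of length $\sigma$ containing $\zeta$. Its conditional probability is at least $c\min\{1,\sigma/v_{t-1}\}\ge k^{-C}$. Multiplying by the length of $Q$ gives (12).

*Case 2: $\Delta<k^{-B}$.* Put $\Lambda=\max\{\Delta,\sqrt\sigma\}$ and $\lambda=\sigma/\Lambda$, so that $k^B\sigma\le\lambda\le\sqrt\sigma\le\Lambda$. Let $Q$ consist of the types at distance between $\lambda$ and $2\lambda$ from $\omega_t$, on the side opposite to $\omega_{t-1}$ (either side if $\Delta=0$). On $Q$ we have $\Lambda\le|q-\omega_{t-1}|\le3\Lambda$, and so
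$$|D_t|\le2\lambda,\qquad\delta\Lambda\le|D_{t-1}|\le3\Lambda.$$
We claim that
$$\mathbb P_Q(|\theta_{t-1}-\zeta|\le\delta\Lambda/2)\ge k^{-C}.\tag{14}$$
For $t=2$ this is trivial.

For $t\ge3$, apply Lemma 3(c) at the scale $\lambda'=k^{-A-1}\lambda\ge k^3\sigma$. It gives $\mathbb P_Q(|y_{t-2}|\le\lambda')\le1/k$. By Lemma 2, with probability at least $1/2$ the firm is informed at $t-2$ and
$$|\mu_{t-2}|\le v_{t-2}\le\sigma/\lambda'=k^{A+1}\Lambda.$$
The event in (14) then has conditional probability at least $c\min\{1,\Lambda/v_{t-2}\}$, which proves (14).

On that event, $\delta\Lambda/2\le|y_{t-1}|\le4\Lambda\le\delta$. The firm is informed at $t-1$, and (8) and (9) give $c\lambda\le v_{t-1}\le C\lambda$. The interval defining $S_t$ has length $\sigma$ and lies within $C\lambda$ of $\zeta$. So $S_t$ has conditional probability at least $c\sigma/\lambda$. Since $Q$ has length $\lambda$, (12) follows.

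*From (12) to the lemma.* On $S_j$ we have $c\le|h_j|\le C$ and $|\mu_j|\le1$. The conditional density of $\theta_{j+1}$ is therefore at least $c$ on $(0,2]$. Consequently, on $S_j$, the event $\{\theta_{j+1}\ge1\}$ has conditional probability at least $c$. For $j<t$, the event $S_{j+1}$ has conditional probability at least $c\sigma$.

Since $g$ is bounded, the maximum defining $H_t$ is attained at some $j\le C$. Apply (12) at date $t-j$, and then require $S_{t-j+1},\dots,S_t$ and $\theta_{t+1}\ge1$. On the types concerned, $R(q)\ge cR(\omega_{t-j})$. The integral in the lemma is thus at least $k^{-C}\sigma^{j+1}R(\omega_{t-j})$, and (10) completes the proof. ∎

*Proof of Proposition 2.* Suppose that $\omega_1,\dots,\omega_t\in\Omega$, which is true for $t=1$. By Lemma 2,
$$\mathbb P_q(\text{mistaken at }t+1)\le\mathbb P_q(\text{exposed at }t)+2e^{-ck^2}.\tag{15}$$
By Lemma 3(a) and (7), the fraction of mistaken firms at $t+1$ is at most $k^C\sigma$.

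Consider labor demand at date $t+1$ for a trial log wage $\omega\in\Omega$. A firm that is not mistaken has $z=\kappa(q-\omega)+O(1/k)$. Together these firms demand
$$de^{-\kappa\omega}\,(1+O(1/k)).\tag{16}$$
Every firm demands at most $1+e^{k(q+r-\omega)}$. A firm with $\theta_{t+1}\ge1$ is mistaken and demands $\overline\zeta^{\,k}e^{k(q+r-\omega)}$, where $\overline\zeta^{\,k}\ge(1-1/k)^k\ge1/4$. By (15), Lemma 3(a) and Lemma 4, the total demand $N(\omega)$ of mistaken firms satisfies
$$k^{-C_0}e^{k(H_t-\omega)}\le N(\omega)\le k^{C_0}\big(\sigma+e^{k(H_t-\omega)}\big)\tag{17}$$
for a constant $C_0$.

Put $\epsilon_k=(C_0+2)\log k/k$. Since $g\le W$ on $\Omega$, we have $H_t^+\in[0,W]$, and both points $H_t^+\pm\epsilon_k$ lie in $\Omega$.

- At $\omega=H_t^++\epsilon_k$, total demand is at most $de^{-\epsilon_k}(1+C/k)+2k^{-2}<d$.
- At $\omega=H_t^+-\epsilon_k$, total demand exceeds $d$. If $H_t\le0$, this follows from (16). If $H_t>0$, then (17) gives $N(\omega)\ge k^2$.

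Demand is decreasing in the wage, so
$$|\omega_{t+1}-H_t^+|\le\epsilon_k.\tag{18}$$
In particular $\omega_{t+1}\in\Omega$, and (18) holds for all $t$ by induction.

We have $H_1^+=f(\omega_1)$ because $\omega_1\le s$. For $t\ge2$,
$$H_t^+=\max\{0,\ H_{t-1}^+-s,\ g(\omega_t)\}.$$
By (18) at the previous date, this is within $\epsilon_k$ of $f(\omega_t)$. This proves (5).

The employment share of mistaken firms follows from (16) and market clearing. For the wage bill, note that a firm hiring $l$ has expected revenue $e^ql^{\alpha\zeta}/\zeta$. Since $1+\alpha\zeta\kappa=\kappa$, the firms that are not mistaken earn $(d/\zeta)e^{-(\kappa-1)\omega_t}+O(1/k)$ in total. By Hölder's inequality, mistaken firms earn at most $Cd^{\alpha\zeta}(k^C\sigma)^{1-\alpha\zeta}=O(1/k)$. Dividing the wage bill $de^{\omega_t}$ by total revenue gives $\zeta e^{\kappa\omega_t}+O(1/k)$. ∎

### Corollary 1 and Corollary 2

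*Proof.* Since $I\ge0$, definition (4) gives
$$\omega-s\le f(\omega)\le(\omega+r-s)^+.$$
This is the necessity part of Corollary 2.

Let $s>r$, and take $k$ so large that the error in (5) is below $(s-r)/2$. The log wage then falls by at least $(s-r)/2$ per period until it is at most $s-r$. There $f$ vanishes, so from the next date on $|\omega_t|\le C\log k/k$. This proves Corollary 1.

For sufficiency in Corollary 2, choose $a<0$ and $b>W$ close enough to $0$ and $W$ that Assumption 2(i) holds. On $[0,W]$ set
$$I(\omega)=(\omega+r-s-F(\omega))^+.$$
Extend $I$ continuously, as a constant on $[W,b]$ and as an affine function on $[a,0]$ with $I(a)=0$. On $[0,W]$ we then have $g(\omega)=\min\{F(\omega),\omega+r-s\}<W$, and the assumed inequalities give $f=F$. ∎

### Proposition 3

*Proof.* *Part 1.* Approximate $F$ within $\epsilon/2$ by a Lipschitz map with values in a compact subset of $(0,W)$. Since $W\le\min\{s,r-s\}$, this map satisfies the inequalities of Corollary 2. The claim follows from (5) for large $k$.

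*Part 2.* Let $p$ be the period. Choose distinct points $x_1,\dots,x_p\in(0,W)$ with $|x_j-\bar\omega_{j+1}|\le\epsilon/2$. Choose $\epsilon'\le\epsilon/2$ so that their closed $\epsilon'$-neighborhoods are disjoint and lie in $(0,W)$. Take a continuous $F$ with $F(0)=x_1$ that equals $x_{j+1}$ on the neighborhood of $x_j$, with indices modulo $p$. Apply part 1 with tolerance $\epsilon'$ and $\omega_1=0$.

*Part 3.* We use the interval-covering argument of Li and Yorke (1975). Choose finitely many disjoint, nondegenerate compact intervals in $(0,W)$, such that each point of $[0,W]$ is within $\epsilon$ of every point of one of them. Take $\epsilon'>0$ such that they all lie in $(\epsilon',W-\epsilon')$. Let a continuous $F$ send their left endpoints to $0$ and their right endpoints to $W$, and apply part 1 with tolerance $\epsilon'$.

Given $(\bar\omega_t)$, let $K_t$ be an interval assigned to $\bar\omega_t$. By Lemma 1, $\omega_t$ is a continuous function of $\omega_1$. We construct nested compact intervals $U_t$ of initial wages whose image under $\omega_t$ is exactly $K_t$, starting with $U_1=K_1$.

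On $U_t$, the function $\omega_t$ attains both endpoints of $K_t$. So $\omega_{t+1}$ takes a value at most $\epsilon'$ and a value at least $W-\epsilon'$. Its image contains $K_{t+1}$, and some compact subinterval $U_{t+1}$ is mapped exactly onto $K_{t+1}$. Any $\omega_1\in\bigcap_tU_t$ has the required property. ∎

### Proposition 4

*Proof.* Suppose that $\omega_t\to\omega:=q+\log(u/\zeta)$.

Since $u<\overline\zeta$, there is $c>0$ such that, for large $t$, $\theta_t>1$ implies $h_t^2\ge c$. Hence, for large $t$,
$$\theta_{t+1}\le1+\theta_t/(1+c)+\tau|\xi_t|/2.$$
The means $\mathbb E\theta_t$ are therefore bounded, and the laws of $\theta_t$ are tight. Let $\pi$ be a weak limit point of their time averages. The update and labor demand are jointly continuous in the belief and the wage. So $\pi$ is invariant for the chain (PI) with the wage fixed at $\omega$, and
$$\int e^{z(q,\theta,\omega)}\,\pi(d\theta)=d.\tag{19}$$

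Consider this chain, and write $y=\theta-u$. Near $y=0$, (1) gives $z=y/(u(1-\alpha u))+O(y^2)$. Truncation at zero can only reduce $|y|$. The next state $y'$ thus satisfies
$$|y'|\le|y|\,|A_1(y)+A_2(y)\xi|,$$
where, as $y\to0$,
$$A_1(y)\to1,\qquad A_2(y)\to\nu:=\frac{\tau^2}{\sigma u(1-\alpha u)}\le0.8.$$

For $x\ge0$ we have $\log|1-x|\le-x+x^2/2$. For $x\le1$ this is clear, and for $x>1$ it follows from $\log(x-1)\le x-2$. By the symmetry of $\xi$,
$$\mathbb E\log|1+\nu\xi|=\tfrac12\,\mathbb E\log|1-\nu^2\xi^2|\le\tfrac12\big(-\nu^2+\tfrac32\nu^4\big)<0.$$
Hence $\mathbb E|1+\nu\xi|^p<1$ for some $p\in(0,1)$. By continuity there are $\epsilon_0>0$ and $\varrho<1$ such that $\mathbb E|y'|^p\le\varrho|y|^p$ whenever $|y|\le\epsilon_0$.

By optional stopping, the chain started at $|y|<\epsilon_0$ stays in $[-\epsilon_0,\epsilon_0]$ forever with probability at least $1-(|y|/\epsilon_0)^p>0$. Almost surely on that event $y_t\to0$, because the sum of $|y_t|^p$ before exit has finite mean. From any $y\ne0$ we have $h\ne0$, so the chain enters $(-\epsilon_0,\epsilon_0)$ in one step with positive probability. Thus $y_t\to0$ with positive probability from every starting point.

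Now fix $\epsilon>0$. By Poincaré recurrence, from $\pi$-almost every point of $\{|y|\ge\epsilon\}$ the chain almost surely returns to that set infinitely often. By the previous paragraph no point has this property, so the set is $\pi$-null. Therefore $\pi$ is the point mass at $u$, and (19) gives $d=1$, a contradiction. ∎
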